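# The Price of Not Knowing the Wheel: Ruin Exponents under Casino Rules

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Roulette, ruin probability, unknown bias, minimum bet, geometric mixture, survival bandit.

## Abstract

A gambler plays at $N$ wheels, each with $K$ cells of unknown positive probability, and sees only the wheel he plays. The house may impose whole chips, a compulsory bet, a limit or a fee. We assume that every permitted wager can lose and that the wagers with a given bound on their loss form a compact set. We determine all the exponential rates of decay of the ruin probability, as initial capital grows, that can be attained simultaneously over any class of wheels, and we give a strategy attaining them. In these rates, ignorance costs at most a factor $NK+1$ in capital. The bound is $N$ for convex sets of wagers, and for arbitrary sets it tends to $N+1$ as the possible biases become small. All three constants are best possible. At a single roulette wheel with a house edge and no limit, every attainable ruin rate is compatible with the Kelly growth rate, even with whole chips.

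## 1 Introduction and Notation.

Klotz [10] shows that the Bayes strategy for a Dirichlet prior attains, on an unknown roulette wheel, the growth rate $\phi^*(p)$ that Kelly (1956) found for a known one. His gambler may bet any fraction of his capital, or nothing. In his section 8, Klotz points out that a casino requires whole chips, demands a minimum bet on each play and sets a maximum, and that a favorable wheel must first be found. Under such rules ruin cannot be excluded. We ask how unlikely it can be made without knowing the wheel.

For known probabilities, Ferguson (1965) and Truelove (1970) study ruin in favorable games with a fee or a minimum bet. Finite sets of wagers are the solvency games of Berger, Kapur, Schulman and Vazirani (2008); see also Guilmant et al. (2026). For unknown probabilities, Berry, Heath and Sudderth (1974) give nearly optimal strategies when any stake is allowed. Perotto et al. (2019) pose the ruin problem for bandits. The closest work is by Riou, Honda and Sugiyama (2022). For bandits with rewards $-1,0,1$ they show that rules which divide the capital among the arms are Pareto optimal. We determine the whole region of attainable exponents, for general wagers and any class of wheels.

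Let $p=(p_{jk})$ be an $N\times K$ matrix whose $j$th row gives the cell probabilities of wheel $j$. All entries are positive, and spins are independent. The gambler knows only that $p$ belongs to a given set $\Theta$. Klotz's model has $N=1$.

A *wager* at wheel $j$ is a vector $w\in\mathcal W_j\subset\mathbb R^K$, where $w_k$ is the net gain if cell $k$ occurs. Write $j(w)$ for its wheel. Throughout, the nonempty sets $\mathcal W_j$ satisfy

**(H)** Every wager has a negative coordinate, and $\{w\in\mathcal W_j:\min_k w_k\ge -b\}$ is compact for each $b$.

Thus $\eta=\min_w\max_k(-w_k)$ is positive. For roulette with payoffs $M_k$, stakes $n_k\ge0$ give $w_k=n_k(M_k+1)-\sum_l n_l$. If there is a house edge, $\sum_k(M_k+1)^{-1}>1$, then (H) holds for any closed set of stakes with a positive minimum total. A bandit has one wager at each wheel.

Starting with capital $C_0=x$, the gambler must at each play make a wager that cannot leave him in debt. He then sees the outcome at that wheel. He is *ruined* when no such wager exists, that is, when his capital $C_n$ is below $\eta$. A strategy may use $x$, past outcomes and independent randomization. Its ruin probability is $\rho_x(p)$.

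Call a function $\lambda:\Theta\to[0,\infty)$ *attainable* if strategies can be chosen, one for each $x$, so that
$$\liminf_{x\to\infty}\,-\frac1x\ln\rho_x(p)\ge\lambda(p)\qquad\text{for every }p\in\Theta .$$

We first recall the exponent for known $p$. We then characterize the attainable functions (theorem 1), bound the cost of ignorance (theorem 2), and examine whole chips (theorems 3 and 4). Write $D(q\|r)=\sum_k q_k\ln(q_k/r_k)$.

## 2 The Exponent for Known $p$.

We shall need rows that sum to less than one. An *array* is an $N\times K$ matrix $g$ with positive entries and row sums at most 1. Let $g_{\min}$ be its least entry, and put
$$Z_g(w,\lambda)=\sum_{k=1}^K g_{j(w)k}\,e^{-\lambda w_k},\qquad 
\lambda^*(g)=\sup\{\lambda\ge0: Z_g(w,\lambda)\le1\text{ for some }w\}.$$
Looking at one term at a time shows that
$$Z_g(w,\lambda)\le1\quad\text{implies}\quad \lambda w_k\ge\ln g_{\min}\ \text{ for all }k. \tag{1}$$
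Hence $\lambda^*(g)\le\eta^{-1}\ln(1/g_{\min})$, and by (H) the supremum is attained. A wager attaining it is *optimal* for $g$. Since $Z_g(w,\cdot)$ is convex and at most 1 at zero, an optimal wager has $Z_g(w,\lambda)\le 1$ for all $0\le\lambda\le\lambda^*(g)$.

We have $\lambda^*(p)>0$ exactly when some wager has positive expected gain, and we then call $p$ *favorable*. Suppose the gambler repeats an optimal wager, with largest loss $B$, for as long as he can. Then $e^{-\lambda^*(p)C_n}$ is a supermartingale, which gives the classical bound $\rho_x(p)\le e^{-\lambda^*(p)(x-B)}$. By the case $m=1$ of the next lemma, no strategy has a larger exponent.

## 3 A Lower Bound for Unknown $p$.

For $p^1,\ldots,p^m\in\Theta$ and positive weights $a_i$ with sum 1, define the *geometric mixture*
$$g_{jk}=\prod_{i=1}^m (p^i_{jk})^{a_i}. \tag{2}$$
It is an array by Hölder's inequality, and we do not normalize it. Such mixtures are familiar from Chernoff's (1952) work on testing.

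**Lemma 1** *Every strategy satisfies $\prod_{i}\rho_x(p^i)^{a_i}\ge e^{-\lambda^*(g)x}$.*

**Proof.** By Hölder's inequality applied to the randomization, it suffices to treat a nonrandomized strategy. A finite sequence $h$ of outcomes then determines the wagers made and the final capital $C(h)$. Let $g(h)$ be the product of the entries of $g$ along $h$, and define $p(h)$ likewise. If $H$ is the set of sequences ending in ruin, Hölder's inequality gives
$$\prod_i\rho_x(p^i)^{a_i}=\prod_i\Big(\sum_{h\in H}p^i(h)\Big)^{a_i}\ge\sum_{h\in H}g(h).$$

Fix $\Lambda>\lambda^*(g)$, so that $Z_g(w,\Lambda)>1$ for every wager. Consider a casino that answers the wager $w$ with the cell probabilities
$$r_k=g_{j(w)k}\,e^{-\Lambda w_k}/Z_g(w,\Lambda). \tag{3}$$
The convex function $\ln Z_g(w,\cdot)$ is nonpositive at 0 and positive at $\Lambda$. Its derivative at $\Lambda$ is therefore positive, that is,
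$$\sum_k r_kw_k<0. \tag{4}$$

In this casino the capital is a nonnegative supermartingale, so it converges. But every play loses at least $\eta$ with conditional probability at least $g_{\min}$. Thus play ends almost surely, and $\sum_{h\in H}r(h)=1$, where $r(h)$ is the probability of $h$ in this casino. From (3),
$$g(h)\ge r(h)e^{\Lambda(C(h)-x)}\ge r(h)e^{-\Lambda x}.$$
Summing over $H$ and letting $\Lambda\downarrow\lambda^*(g)$ completes the proof.

Taking logarithms, we see that an attainable function satisfies
$$\sum_{i=1}^m a_i\lambda(p^i)\le\lambda^*(g)\qquad\text{for every geometric mixture (2).} \tag{5}$$

## 4 A Strategy and Its Large Capital Optimality.

We now show that (5) is sufficient. The plan is suggested by Blackwell's (1956) approachability theorem and its connection with online linear optimization (Abernethy, Bartlett and Hazan (2011)). The update is the projected gradient rule of Zinkevich (2003).

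Assume (5). For the present, assume also that all $p_{jk}$ and all $\lambda(p)$ are at least $1/\nu$ on $\Theta$, for some integer $\nu\ge2$. Then $\lambda(p)\le\lambda^*(p)\le\bar\lambda=\eta^{-1}\ln\nu$. Define
$$u(p)=\frac1{\lambda(p)}\big((\ln p_{jk})_{j,k},\,1\big)\in\mathbb R^{NK+1},$$
and let $\mathcal U$ be the closed convex hull of these points. It is compact. Write its elements as $u=(v,\beta)$, where $1/\bar\lambda\le\beta\le\nu$.

**Lemma 2** *There is a constant $B$ with the following property. For every $(v,\beta)\in\mathcal U$, the matrix $g=(e^{v_{jk}/\beta})$ is an array with $g_{\min}\ge1/\nu$, and some wager with $\max_k|w_k|\le B$ has $Z_g(w,1/\beta)\le1$.*

**Proof.** Suppose first that $(v,\beta)=\sum_i\mu_iu(p^i)$ is a finite convex combination. Put $a_i=\mu_i/(\beta\lambda(p^i))$. These weights sum to 1, their geometric mixture is $g$, and $\sum_ia_i\lambda(p^i)=1/\beta$. So (5) supplies a wager with $Z_g(w,1/\beta)\le1$. By (1) it has $\min_k w_k\ge-\nu\ln\nu$, so by (H) it lies in a fixed compact set. Passing to convergent subsequences extends the conclusion to all of $\mathcal U$ and proves the lemma.

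For each $u\in\mathcal U$ fix such a wager $w(u)$. With $j$ its wheel and $e_{jk}$ the coordinate vectors of $\mathbb R^{NK}$, set
$$q_k(u)=e^{(v_{jk}-w_k(u))/\beta},\qquad z(u,k)=\big(e_{jk},\,-\ln q_k(u)\big).$$
Then
$$\sum_kq_k(u)\le1,\qquad \langle u,z(u,k)\rangle=w_k(u),\qquad \langle u(p),z(u,k)\rangle=\frac1{\lambda(p)}\ln\frac{p_{jk}}{q_k(u)}. \tag{6}$$
The vectors $z(u,k)$ have length at most some constant $G$.

**The strategy.** Start from any $u_1\in\mathcal U$. At play $n$ make the wager $w(u_n)$. If cell $k_n$ occurs, put $z_n=z(u_n,k_n)$, and let $u_{n+1}$ be the point of $\mathcal U$ nearest to $u_n+z_n/\sqrt n$. If the capital ever falls below $B$, play arbitrarily from then on.

For a sequence $h=(k_1,\ldots,k_n)$ of length $|h|=n$ played under this rule, write $Q(h)=\prod_{i\le n}q_{k_i}(u_i)$. Note that $Q$ does not depend on $p$.

**Lemma 3** *There is a constant $\Gamma$ such that for every such $h$ and every $p\in\Theta$,*
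$$C(h)-x\ge\frac1{\lambda(p)}\ln\frac{p(h)}{Q(h)}-\Gamma\sqrt{|h|}.$$

**Proof.** Projection onto $\mathcal U$ does not increase the distance to a point $u\in\mathcal U$. Hence
$$2\langle u-u_i,z_i\rangle\le\sqrt i\,\big(|u_i-u|^2-|u_{i+1}-u|^2\big)+G^2/\sqrt i .$$
Summation by parts gives $\sum_{i\le n}\langle u-u_i,z_i\rangle\le\Gamma\sqrt n$, with $\Gamma=\frac12(\operatorname{diam}\mathcal U)^2+G^2$. Taking $u=u(p)$ and using (6) finishes the proof.

Next we control the time at which ruin can occur. Let $x\ge B$, and let $H$ now be the set of sequences at whose end the capital first falls below $B$. No member of $H$ extends another, so $\sum_{h\in H}Q(h)\le1$.

**Lemma 4** *With $t=1/(2\nu)$ and $c=\eta^2/(8\nu^3)$, we have $\sum_{h\in H}Q(h)e^{c|h|}\le e^{tx}$.*

**Proof.** Fix $u$, and let $f(s)=\sum_kq_k(u)e^{sw_k(u)}$. We have $f(0)\le1$ and $f(1/\beta)=\sum_kg_{jk}\le1$. Some cell has $w_k\le-\eta$, and for that cell $q_ke^{sw_k}\ge g_{jk}\ge1/\nu$ on $[0,1/\beta]$. So $f''\ge\eta^2/\nu$ on this interval. Since $1/\beta\ge2t$,
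$$f(t)\le1-\frac{\eta^2}{2\nu}\,t\Big(\frac1\beta-t\Big)\le1-c\le e^{-c}.$$
The numbers $q_ke^{tw_k+c}$ therefore sum to at most 1 at each play, and so
$$\sum_{h\in H}Q(h)e^{t(C(h)-x)+c|h|}\le1 .$$
As $C(h)\ge0$, the lemma follows.

The four lemmas give

**Theorem 1** *Assume (H). A function $\lambda:\Theta\to[0,\infty)$ is attainable if and only if*
$$\sum_{i=1}^m a_i\lambda(p^i)\le\lambda^*\Big(\prod_{i=1}^m(p^i)^{a_i}\Big)$$
*for all $m$, all $p^1,\ldots,p^m\in\Theta$ and all positive weights $a_i$ with sum 1, the product being taken entry by entry.*

*If this holds and the $p_{jk}$ and $\lambda(p)$ are bounded away from zero on $\Theta$, then for some constant $A$ the strategy above satisfies*
$$\rho_x(p)\le\exp\big(-\lambda(p)x+A\sqrt x\big)\qquad\text{for all }p\in\Theta,\ x\ge1. \tag{7}$$

**Proof.** Necessity is (5). For (7), note that $B\ge\eta$, so ruin requires a member of $H$ to occur. Lemma 3 and the inequality $2\sqrt n\le\sqrt x+n/\sqrt x$ give
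$$\rho_x(p)\le\sum_{h\in H}p(h)\le e^{-\lambda(p)x+\bar\lambda B+\bar\lambda\Gamma\sqrt x/2}\sum_{h\in H}Q(h)e^{sc|h|},\qquad s=\frac{\bar\lambda\Gamma}{2c\sqrt x}.$$
For large $x$ we have $s\le1$. By Hölder's inequality and lemma 4, the last sum is then at most $e^{stx}=e^{O(\sqrt x)}$. Enlarging $A$ covers the remaining $x$.

For sufficiency in general, let $\Theta_\nu$ consist of those $p\in\Theta$ for which all $p_{jk}$ and $\lambda(p)$ are at least $1/\nu$. Let $A_\nu$ be its constant in (7). With capital $x$, use the strategy for $\Theta_{\nu(x)}$, where $\nu(x)\to\infty$ so slowly that $A_{\nu(x)}=o(\sqrt x)$. Each $p$ with $\lambda(p)>0$ eventually lies in $\Theta_{\nu(x)}$, and nothing is required when $\lambda(p)=0$. This completes the proof.

In particular, the largest exponent that can be guaranteed at every point of $\Theta$ is $\inf_g\lambda^*(g)$, taken over the geometric mixtures.

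## 5 The Price of Ignorance.

Let $\kappa$ be the least $c\ge1$ for which $\lambda^*/c$ is attainable on $\Theta$. To exponential order, an uninformed gambler with capital $\kappa x$ can be as safe, at every $p\in\Theta$, as an informed gambler with capital $x$. Feder and Merhav (2002) use a similar ratio for error exponents in testing. Measure the spread of $\Theta$ by
$$\varepsilon=\sup_{p,p'\in\Theta}\ \max_{j,k,l}\ \ln\frac{p_{jk}\,p'_{jl}}{p'_{jk}\,p_{jl}} .$$

**Theorem 2** *Assume (H). Then*

*(a) $\kappa\le NK+1$, whatever $\Theta$ is;*

*(b) $\kappa\le(N+1)e^{\varepsilon/3}$;*

*(c) $\kappa\le N$ if every $\mathcal W_j$ is convex.*

*Over all rules satisfying (H), the constant in (a) cannot be reduced for any $N\ge1$, $K\ge2$. Already for $K=2$, the factor $N+1$ in (b) and the constant in (c) cannot be reduced.*

**Proof.** Fix a mixture (2) and $\Lambda>\lambda^*(g)$. Write $\lambda_i=\lambda^*(p^i)$, and let $w^i$ be optimal for $p^i$, at wheel $j_i$. Let $p^i_j$ denote row $j$ of $p^i$. By theorem 1 it suffices to bound $\sum_ia_i\lambda_i/\Lambda$.

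**(a)** For each $i$ with $\lambda_i>0$, let $r^i$ be the distribution (3) for $w^i$. Put $b_i=-\sum_kr^i_kw^i_k$, which is positive by (4), and put $D_{il}=D(r^i\|p^l_{j_i})\ge0$. From (2) and (3),
$$d_i:=\sum_la_lD_{il}=\Lambda b_i-\ln Z_g(w^i,\Lambda)\le\Lambda b_i .$$
Jensen's inequality gives
$$0\ge\ln Z_{p^i}(w^i,\lambda_i)\ge\lambda_ib_i-D_{ii}.$$
Thus $d_i>0$ and $\lambda_i/\Lambda\le D_{ii}/d_i$.

Form the $m\times m$ matrix $T_{il}=a_lD_{il}/d_i$, with a zero row where $\lambda_i=0$. It is nonnegative with row sums at most 1, so its eigenvalues have modulus at most 1. Each row is a linear combination of the $NK+1$ vectors $(a_l)_l$ and $(a_l\ln p^l_{jk})_l$. Therefore
$$\sum_ia_i\lambda_i/\Lambda\le\operatorname{trace}T\le\operatorname{rank}T\le NK+1 .$$

**(b)** Assume $\varepsilon<\infty$. Write row $j$ of $g$ as $e^{-\delta_j}q_j$, with $q_j$ a probability vector. Then
$$\sum_ia_iD(q_j\|p^i_j)=\delta_j. \tag{8}$$
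Consider an $i$ with $\lambda_i>\Lambda$. Put $j=j_i$, $t=\Lambda/(\lambda_i-\Lambda)$ and
$$\psi(s)=\ln\sum_kq_{jk}\,(q_{jk}/p^i_{jk})^s .$$
Apply Hölder's inequality under $p^i_j$, with exponents $1+t$ and $\lambda_i/\Lambda$. Since $Z_{p^i}(w^i,\lambda_i)\le1<Z_g(w^i,\Lambda)$, we get
$$e^{\delta_j}<\sum_kq_{jk}e^{-\Lambda w^i_k}\le e^{\psi(t)/(1+t)}. \tag{9}$$
In particular $\delta_j>0$, since otherwise (8) would make $\psi$ vanish identically.

Now $\psi(0)=\psi(-1)=0$ and $\psi'(0)=D:=D(q_j\|p^i_j)$. The numbers $\ln(q_{jk}/p^i_{jk})$ lie in an interval of length $\varepsilon$. The derivatives $\psi''$ and $\psi'''$ are their second and third central moments under a tilted distribution, so $|\psi'''|\le\varepsilon\psi''$. Taylor's formula and Jensen's inequality give
$$D=\int_0^1(1-s)\psi''(-s)\,ds\ge\tfrac12\psi''(0)e^{-\varepsilon/3}.$$
If $\varepsilon t<3$, comparison of power series gives $\int_0^t(t-s)e^{\varepsilon s}ds\le t^2/(2-2\varepsilon t/3)$. Hence
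$$\psi(t)\le tD+\frac{\psi''(0)\,t^2}{2(1-\varepsilon t/3)}\le\frac{t(1+t)e^{\varepsilon/3}D}{1-\varepsilon t/3}.$$
With (9) this yields $1/t\le\varepsilon/3+e^{\varepsilon/3}D/\delta_j$, which is also true if $\varepsilon t\ge3$. Since $\lambda_i/\Lambda=1+1/t$,
$$\frac{\lambda_i}{\Lambda}\le1+\frac\varepsilon3+e^{\varepsilon/3}\sum_{j:\,\delta_j>0}\frac{D(q_j\|p^i_j)}{\delta_j}.$$
This holds trivially when $\lambda_i\le\Lambda$. Averaging over $i$ and using (8) gives the bound $1+\varepsilon/3+Ne^{\varepsilon/3}\le(N+1)e^{\varepsilon/3}$.

**(c)** We may assume $\sum_ia_i\lambda_i>0$. Choose $j$ so that $L=\sum_{i:j_i=j}a_i\lambda_i$ is at least $N^{-1}\sum_ia_i\lambda_i$. By convexity, $w=L^{-1}\sum_{i:j_i=j}a_i\lambda_iw^i$ belongs to $\mathcal W_j$. Hölder's inequality gives
$$Z_g(w,L)\le\prod_{i:j_i=j}Z_{p^i}(w^i,\lambda_i)^{a_i}\le1 ,$$
so $L\le\lambda^*(g)<\Lambda$.

**Sharpness of (c).** This is the kind of tradeoff between arms found by Riou, Honda and Sugiyama. Take $N$ coins, each with the single wager $(1,-1)$. One unknown coin has heads probability $\pi>1/2$, and the others have $1-\pi$. Then $\lambda^*=\ell:=\ln(\pi/(1-\pi))$ on $\Theta$. With equal weights, every row of $g$ is $((1-\pi)e^{\ell/N},\pi e^{-\ell/N})$. At $\lambda=\ell/N$ the function $Z_g$ equals 1 and is increasing. So $\lambda^*(g)=\ell/N$.

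**Sharpness of (b).** Take $N$ coins, all fair except one, which has heads probability $(1+r)/2$ or $(1-r)/2$. Thus $\Theta$ has $2N$ points. At each coin allow the two wagers $\pm(1,-1)-(b,b)$, where $b=r(N-1)/(2N)$. With equal weights, all entries of $g$ are $\frac12(1-r^2)^{1/(2N)}$. For fixed $y>0$, as $r\to0$,
$$\min_w\ln Z_p(w,ry)=\frac{r^2}2\,y\Big(y-\frac{N+1}N\Big)+O(r^3),$$
$$\ln Z_g(w,ry)=\frac{r^2}2\,(y+1)\Big(y-\frac1N\Big)+O(r^3).$$
So $\lambda^*(p)/\lambda^*(g)\to N+1$ while $\varepsilon\to0$.

**Sharpness of (a).** Fix $0<\alpha<1/(NK)$ and $0<\lambda'<1<\lambda''$. We take $L$ large and then $t$ small. Describe a wheel by numbers $y_k$, giving cell $k<K$ the probability $ty_k$ and cell $K$ the rest. The base wheel has all $y_k=1$. Variant $k<K$ changes $y_k$ to $e^{-L}$, and variant $K$ has all $y_k=L$.

Let $\Theta$ consist of the point with $N$ base wheels and the $NK$ points in which one wheel is replaced by a variant. Give each of the latter the weight $\alpha$. Then $g_{jk}=tL^\alpha e^{-\alpha L}$ for $k<K$, and $g_{jK}=1-tY+O(t^2)$ with $Y\le(K-1)(1+\alpha L)$. At each wheel allow the following wagers.

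- Wager $0$ wins 1 on cell $K$ and loses $\ln(1/t)$ elsewhere.
- Wager $k$, for $1\le k<K$, loses $\alpha L$ on cell $k$, wins $t$ on cell $K$, and is zero elsewhere.
- Wager $K$ loses $t\alpha L(K-1)$ on cell $K$ and wins $L$ elsewhere.

For wager 0, as $t\to0$, $Z$ tends to $e^{-\lambda'}<1$ on the base wheel at $\lambda'$, and tends to infinity under $g$ at $\lambda''$. For the other wagers, $(Z-1)/t$ has the following limits.

| Wager | On its variant, at $\lambda'/\alpha$ | Under $g$, at $\lambda''$ |
|---|---|---|
| $k<K$ | $e^{-L}(e^{\lambda'L}-1)-\lambda'/\alpha$ | at least $L^\alpha e^{(\lambda''-1)\alpha L}-Y-\lambda''$ |
| $K$ | $(K-1)L(e^{-\lambda'L/\alpha}-1+\lambda')$ | at least $\lambda''\alpha L(K-1)-Y$ |

For large $L$ the middle column is negative and the last is positive. So $\lambda^*(g)\le\lambda''$, while $\sum_ia_i\lambda_i\ge\lambda'(NK+1-NK\alpha)$. Letting $\alpha\to0$ and $\lambda',\lambda''\to1$ finishes the proof of theorem 2.

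## 6 Whole Chips.

At one wheel with a convex set of wagers, theorem 2(c) gives $\kappa=1$. With whole chips, on a connected open class of favorable wheels, this happens only when there is nothing the gambler needs to learn.

**Theorem 3** *Let $N=1$, and suppose the set of wagers satisfies (H) and has no limit point. Let $\Theta$ be a connected, relatively open set of favorable wheels. Then $\kappa=1$ if and only if a single wager is optimal for every $p\in\Theta$.*

**Proof.** If there is such a wager, repeating it attains $\lambda^*$. Conversely, suppose that $\lambda^*$ is attainable. Let $\lambda_w(p)$ be the largest root of $Z_p(w,\cdot)=1$. It is continuous in $p$, and smooth where it is positive. By (1) and (H), near any point of $\Theta$ only finitely many wagers can be optimal. So it suffices to show that the optimal wager is always unique, for it is then locally constant.

Assume instead that $w\ne w'$ are both optimal at $p$, and put $\lambda=\lambda^*(p)$. Then $q_k=p_ke^{-\lambda w_k}$ and $q'_k=p_ke^{-\lambda w'_k}$ define probability vectors different from $p$ and from each other. In a direction $d$ with $\sum_kd_k=0$, implicit differentiation gives
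$$\partial_d\lambda_w=-\frac{\lambda}{D(q\|p)}\sum_kd_k\Big(\frac{q_k}{p_k}-1\Big).$$
If $\partial_d\lambda_w=\partial_d\lambda_{w'}$ for all such $d$, then $q-p=c(q'-p)$ with $c=D(q\|p)/D(q'\|p)$. We may take $c\le1$. Strict convexity of $D(\cdot\|p)$ excludes $c<1$, and $q\ne q'$ excludes $c=1$.

Hence some $d$ has $\partial_d\lambda_w-\partial_d\lambda_{w'}=2b>0$. For small $t>0$,
$$\tfrac12\lambda^*(p+td)+\tfrac12\lambda^*(p-td)\ge\tfrac12\lambda_w(p+td)+\tfrac12\lambda_{w'}(p-td)=\lambda+bt+O(t^2). \tag{10}$$

The geometric mean $g$ of $p\pm td$ satisfies $g\ge(1-O(t^2))p$. By (1) and (H), the wagers $w''$ with $Z_g(w'',\lambda+s)\le1$ for some $s>0$ lie in a fixed finite set. For each of them, $Z_p(w'',\cdot)$ is strictly convex, equal to 1 at 0, and at least 1 at $\lambda$. So $Z_p(w'',\lambda+s)\ge1+c's$ with a common $c'>0$. It follows that $\lambda^*(g)\le\lambda+O(t^2)$. With (10) this contradicts (5), and the proof is complete.

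Klotz expected whole chips to lower the exponential rate of growth. In the following sense they do not. For fractions $\gamma_0,\ldots,\gamma_K\ge0$ with sum 1, the return on cell $k$ is $R_k=\gamma_0+\gamma_k(M_k+1)$. The Kelly rate $\phi^*(p)$ is the maximum of $\sum_kp_k\ln R_k$. By strict concavity the maximizing vector $R(p)$ is unique, and it is positive and continuous in $p$. Also $\phi^*(p)>0$ for favorable $p$.

**Theorem 4** *Consider one wheel with a house edge, stakes in whole chips, at least $m_0\ge1$ chips on each play, and no maximum. Let $\lambda$ be attainable. There are strategies such that, for each favorable $p\in\Theta$, with probability at least $1-e^{-\lambda(p)x+o(x)}$ the gambler is never ruined and $n^{-1}\ln C_n\to\phi^*(p)$.*

**Proof.** Follow a strategy attaining $\lambda$ until the capital reaches $y=e^{x^2}$. Almost surely this happens or ruin does, since below $y$ a run of $\lceil y/\eta\rceil$ worst outcomes is fatal. Next stake $m_0$ chips for $\lceil x^2\rceil$ plays. For large $x$ this leaves at least $y/2$.

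From then on, let $\hat p$ be the posterior mean for a fixed Dirichlet prior, based on the plays since $y$ was reached. Bet the Kelly fractions for $\hat p$, rounded down to whole chips, with $m_0$ extra chips on cell 1. If this wager is unaffordable, make any other. On cell $k$ it takes the capital from $C$ to $CR_k(\hat p)+O(1)$.

There are a neighborhood $U$ of $p$ and a constant $C_*$ with the following property. While $\hat p\in U$ and $C\ge C_*$, the wager is affordable, and the increments of $\ln C$ are bounded with conditional mean at least $\phi^*(p)/2$.

By Hoeffding's inequality summed over time, $\hat p$ ever lies outside $U$ in the last stage with probability $O(e^{-cx^2})$, for some $c>0$. For a small $t>0$, $C^{-t}$ is a supermartingale until one of the two conditions fails. So the condition $C\ge C_*$ fails first with probability at most $(2C_*/y)^t$. Both probabilities are negligible compared with $e^{-\lambda(p)x}$.

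If neither condition fails, the martingale strong law shows that $C_n\to\infty$. Since also $\hat p\to p$, the conditional means tend to $\phi^*(p)$. A second use of the strong law gives the limit and completes the proof.

## 7 An Example.

Take the wheel in Klotz's simulations. One number has probability $1/30$, the other 37 have probability $c=29/1110$, and $M_k=35$. The gambler knows all this except which number is favored. He must put one chip on one number at every play.

If he knew the number, his exponent would be the positive root of $e^{-35\lambda}+29e^{\lambda}=30$, namely $\lambda^*\doteq0.01078$.

For weights $a_1\ge\cdots\ge a_{38}\ge0$, the mixture is $g_k=ce^{\ell a_k}$ with $\ell=\ln(37/29)\doteq0.2436$, and cell 1 is the best bet. By theorem 1, a constant $\Lambda$ is attainable exactly when
$$ce^{\Lambda}\Big[(1-b)e^{\ell a_1}+\sum_{k>1}e^{\ell a_k}\Big]\le1\quad\text{for all such }a,\qquad b=1-e^{-36\Lambda}.$$
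The bracket is convex in $a$, so it is largest at a vertex, where $m$ of the weights equal $1/m$. There it equals
$$38+\sum_{i\ge0}\frac{(\ell/m)^i}{i!}\Big(\frac{\ell}{i+1}-b\Big),$$
which increases with $m$ when $b\ge\ell/2$. For $m=38$ the largest permitted $\Lambda$ solves
$$ce^{\ell/38}(e^{-35\Lambda}+37e^{\Lambda})=1 .$$
This gives $\Lambda\doteq0.00577$ and $b\doteq0.188>\ell/2$, so it is the best common exponent.

Suppose instead that the chip may be divided among the numbers. Put $\delta=-\frac1{38}\sum_k\ln(38p_k)\doteq0.000822$. Every wager has mean $-1/19$ on a balanced wheel, so Jensen's inequality gives $\lambda^*\le19\delta$. The permitted wager $w_k=\ln(38p_k)/(19\delta)$ attains this value.

**Table 1.** Best ruin exponents per chip of capital.

| Stake | Number known | Number unknown | $\kappa$ |
|---|---|---|---|
| One divisible chip | 0.01562 | 0.01562 | 1 |
| One whole chip | 0.01078 | 0.00577 | 1.87 |

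Here $\varepsilon=2\ell$, and theorem 2(b) gives $\kappa<2.36$ for these wheels under any house rules satisfying (H).

## 8 Practical Considerations.

The results concern large capital. We have not optimized the constant $A$, and the level $e^{x^2}$ in theorem 4 was chosen only to shorten the proof. The strategy also needs computation at every play, which a casino may forbid.

The order $\sqrt x$ in (7) cannot be reduced in general. Take a coin at even odds with a unit fee, so that the wagers are $(s-1,-s-1)$ for real $s$. Let the heads probability be $\pi>1/2$ or $1-\pi$. Define $\lambda,b>0$ by $2\pi=e^{-\lambda+b}$ and $2(1-\pi)=e^{-\lambda-b}$. The stakes $s=\pm b/\lambda$ show that $\lambda^*\ge\lambda$, so the constant $\lambda$ is attainable by theorem 2(c).

Now take any strategy and an integer $x$. Let $\tau$ be the time of ruin, $S_n$ the number of heads minus tails, and $E$ expectation for a fair coin. Since $C_n+n$ is then a martingale up to ruin, $E\tau\le x$. Write the sum of the two ruin probabilities as $e^{-\lambda x+V}$. A change of measure gives
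$$Ee^{\lambda(x-\tau)+b|S_\tau|}\le e^V.$$
By Jensen's inequality, $bE|S_\tau|\le V$ and $\lambda E(x-\tau)^+\le V+1$. Wald's identity gives $E(S_\tau-S_x)^2=E|\tau-x|\le2E(x-\tau)^+$. Hence
$$E|S_x|\le V/b+\sqrt{2(V+1)/\lambda}.$$
The left side has order $\sqrt x$, so $V$ is at least of that order.

## 9 Conclusions.

Under rules satisfying (H), the attainable ruin exponents are exactly those allowed by the geometric mixtures of the possible wheels. At one wheel, ignorance is free in the exponent when the wagers form a convex set. For other rules, including whole chips, it can cost a constant factor in capital. That factor is at most about 2 for slight biases and is never more than $K+1$. Each further wheel, observed only when played, adds about 1 to the first bound and $K$ to the second.
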